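# A Sharp Trimming Threshold for Robust Multi-Model Subset Selection with Two-Predictor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Multi-Model Subset Selection (RMSS) fits an ensemble of sparse regressions with limited overlap, and lets each model discard its own fraction $\alpha$ of the observations. We determine how much this freedom can add when the models have two predictors and no intercept. We count the responses, with pairwise orthogonal signs, that can each be fitted exactly by $\lceil p/4\rceil$ disjoint trimmed models built from the same $p$ predictors. The largest possible count jumps at $\alpha=1/4$. It is of order $p$ for fixed $1/4\le\alpha<1/2$, and at most $\exp(O(\sqrt{\log p}\,\log\log p))$ for fixed $\alpha<1/4$. The upper bound holds for every design and every choice of coefficients. For $1/8\le\alpha<1/4$, a construction matches it up to the factor $\log\log p$ in the exponent. We also construct, for each model size, designs on which no linear predictor beats zero in mean squared error, while the median of sufficiently trimmed RMSS models predicts exactly with high probability when the ensemble is large and diverse. For models with at most six predictors, less than 50% trimming suffices.

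## 1 Introduction

High-dimensional datasets often admit many small regression models of similar quality, and they often contain outliers. Christidis and Cohen Freue (2023) address both features with Robust Multi-Model Subset Selection (RMSS). The method minimizes the total trimmed squared error of $G$ sparse models, limits how often a predictor is reused, and averages the fits. They show that, under a general position condition and for a range of trimming levels, each model has the same breakdown point as a single trimmed subset regression.

That result does not distinguish the ensemble from its members. The distinctive feature of RMSS is that each member chooses its own subsample. Its authors suggest that this lets the ensemble use the data more fully, and they propose other losses and other ways of combining the models as further improvements. It is natural to ask how much can be gained in these directions.

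In this article, we ask how many unrelated responses can have a large family of disjoint accurate models on one design. Without trimming, the answer for two-predictor models and orthogonal $\pm1$ responses is $O(\log p)$, by a theorem from coding theory. We show that trimming changes the answer and has a critical level. Below 25% the count is $p^{o(1)}$, however the models are fitted. At 25% it reaches order $p$, the largest order possible with less than 50% trimming. The critical level is the value $h=0.75n$ that Christidis and Cohen Freue use to illustrate their tuning. We also show that a median can exploit these additional responses, whereas simple averaging of models with bounded second moments cannot.

Section 2 reviews earlier work and Section 3 defines the quantity we study. Section 4 establishes the threshold. Section 5 compares ways of combining the models and treats larger model sizes. Section 6 lists what remains open. Proofs are in the appendices.

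## 2 Literature Review

### 2.1 Sparse and Robust Ensembles

Least trimmed squares (Rousseeuw, 1984) was combined with a constraint on the number of predictors by Thompson (2022). Christidis, Van Aelst and Zamar (2022) extended best subset selection to several models with limited overlap. RMSS joins these ideas. Given rows $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, it solves

$$
\min\ \sum_{g=1}^G\sum_{i\in\mathcal I^g}(y_i-\mathbf x_i^T\boldsymbol\beta^g)^2
\quad\text{subject to}\quad
\|\boldsymbol\beta^g\|_0\le t,\quad \#\{g:\beta_j^g\ne0\}\le u,\quad |\mathcal I^g|\ge h, \tag{1}
$$

for all models $g$ and predictors $j$. We write $\alpha=1-h/n$ for the trimming level and $k=G/u$ for the diversity level.

### 2.2 Local Decoding and Related Tools

Recovering each of many targets from many disjoint small sets of coordinates is the defining property of a locally decodable code (Katz and Trevisan, 2000). This makes coding theory the closest source of earlier bounds. Dvir and Shpilka (2007) proved that linear two-query codes over any field have exponential length, which gives the $O(\log p)$ bound above. Briët, Dvir, Hu and Saraf (2014, Theorem 1.3) proved an approximate version.

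> Suppose $p$ vectors in $\mathbb R^d$ admit, for each $i\le d$, a family $M_i$ of disjoint pairs, each spanning a unit vector whose $i$-th coordinate is at least $a>0$. If $\sum_i|M_i|\ge\delta dp$, then $p\ge 2^{\Omega(a\delta\sqrt d)}$.

Neither theorem covers trimming, since a trimmed model can be arbitrarily wrong on the rows it discards. The bound of Kerenidis and de Wolf (2004) for nonlinear codes uses all $2^d$ patterns of the targets, whereas we assume only pairwise orthogonality. Approximating orthogonal responses after altering some entries is also a question of matrix rigidity (Alman and Williams, 2017), but there the number of predictors per fit is unrestricted. We know of no earlier bound for the trimmed, diverse problem.

Our proofs borrow several ideas.

- The constant $1/4$ is the limiting minimal frequency of carries in addition modulo a large prime (Alon, 2013; Diaconis, Shao and Soundararajan, 2014). It also arises for feedback arc sets of regular tournaments (Huang et al., 2013).
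- The subgraph selection in Appendix A follows Erdős and Simonovits (1970) and Tomon (2024).
- The passage from small-set expansion to return probabilities follows Goel, Montenegro and Tetali (2006) and Arora, Barak and Steurer (2015).
- The reduction from orderings to cuts, at a logarithmic cost, is as in Charikar, Makarychev and Makarychev (2007).
- Representing Boolean functions by low-degree polynomials modulo an integer is classical; see Barrington, Beigel and Rudich (1994).

## 3 The Capacity of RMSS

We treat the predictors $\mathbf x=(x_1,\dots,x_p)$ and the responses as random variables on one probability space. A dataset corresponds to the uniform distribution on its rows. An *ensemble* is a list $\boldsymbol\beta^1,\dots,\boldsymbol\beta^G$ satisfying the first two constraints in (1). As in (1), there is no intercept. Logarithms are natural unless a base is shown.

**Definition 1** (Exact Fit and Sign Error). An ensemble *fits $y$ exactly at level $\alpha$* if $\Pr(y=\mathbf x^T\boldsymbol\beta^g)\ge1-\alpha$ for every $g$. Its *sign error* is

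$$
\frac1G\sum_{g=1}^G\Pr\left(y\,\mathbf x^T\boldsymbol\beta^g\le0\right).
$$

On a dataset, an exact fit exists precisely when the minimum in (1) is zero. If $y\ne0$ almost surely, an exact fit has sign error at most $\alpha$.

**Definition 2** (Sign-Orthogonal Responses). The responses $y_1,\dots,y_d$ are *sign-orthogonal* if they are almost surely nonzero and $\mathbb E[\operatorname{sign}(y_i)\operatorname{sign}(y_{i'})]=0$ for $i\ne i'$.

For continuous responses centered at their medians, this means zero quadrant correlation. For $\pm1$ responses it is ordinary orthogonality.

**Definition 3** (Capacity). The *capacity* $c_\alpha(p)$ is the largest $d$ for which there exist $p$ predictors and $d$ sign-orthogonal responses, each fitted exactly at level $\alpha$ by some ensemble with $t=2$, $u=1$ and $G=\lceil p/4\rceil$.

The predictors are common to all responses, while the subsets, coefficients and discarded observations may depend on the response. Capacity thus measures how varied the signals with many good models can be.

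## 4 The Trimming Threshold

Our main result needs only control of the sign error. It therefore applies to approximate fits, and to ensembles obtained from any loss or algorithm.

**Theorem 1** (Upper Bounds). *Let $t=2$, $p\ge3$, $1\le u\le G$, $k=G/u$ and $\eta>0$. Let $y_1,\dots,y_d$ be sign-orthogonal responses, each with its own ensemble on the same $p$ predictors.*

*(I) If every ensemble has sign error at most $1/4-\eta$, then, for an absolute constant $C$,*

$$
d\le\frac pk\exp\left(C\sqrt{\log p}\,\log\frac{\log p}{\eta}\right).
$$

*(II) If every ensemble has sign error at most $1/2-\eta$, then $d\le128\,p^2/(\eta^4k)$.*

The proof is in Appendix A. We first replace all the fitted coefficients by a single random ordering of the predictors, keeping a fixed fraction of the models. We then show that a sign error below $1/4$ forces a correlation along paths of length two in the graph of selected pairs. A graph of large degree has a subgraph in which that correlation is too small.

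Part (I) is also a lower bound on the RMSS objective. For a $\pm1$ response, a wrong sign costs a squared residual of at least one. Hence, among any orthogonal $\pm1$ responses, the minimum in (1) exceeds $nG(1/4-\alpha-\eta)$ for all but the number stated in (I).

The next theorem shows that the constant $1/4$ and the power $1/2$ of $\log p$ are both best possible.

**Theorem 2** (Constructions). *For integers $w,r\ge1$, put*

$$
q=2^{w+1},\qquad \log_2M=\sum_{j=0}^w(w+1-j)\binom rj .
$$

*There is a dataset with $q2^r$ rows, $2M$ predictors and $2^r$ orthogonal $\pm1$ responses, each fitted exactly at level $1/q$ by an ensemble with $t=2$, $u=1$ and $G=M$. For these ensembles, in every row, the median of the fitted values equals the response and their mean is zero.*

**Corollary 1** (Capacity). *For fixed $\alpha$ and all sufficiently large $p$, with positive constants $c,C$ depending only on $\alpha$:*

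*(I) If $1/4\le\alpha<1/2$, then $p/16\le c_\alpha(p)\le Cp$.*

*(II) If $1/8\le\alpha<1/4$, then $c\sqrt{\log p}\le\log c_\alpha(p)\le C\sqrt{\log p}\,\log\log p$.*

*(III) If $0<\alpha<1/8$, the upper bound in (II) holds, and $\log c_\alpha(p)\ge c(\log p)^{1/w}$ for $w=\lceil\log_2(1/\alpha)\rceil-1$.*

Both results are proved in Appendix B. In particular, any fixed positive amount of trimming takes the capacity beyond every power of $\log p$. It becomes polynomial in $p$ only when the trimming reaches one quarter.

## 5 Combining the Models

In Theorem 2 the members are accurate but their average is zero. The following consequence of the theorem of Briët et al. shows that averaging is limited on every design, as long as the fitted values have bounded second moments.

**Proposition 1** (Simple Averaging). *Let $t=2$, $u=1$ and $G\ge\delta p$. Let the predictors be square integrable, and let $y_1,\dots,y_d$ be orthonormal in $L^2$. Suppose each $y_i$ has an ensemble, with average $\bar{\boldsymbol\beta}$, such that*

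$$
\frac1G\sum_g\mathbb E(\mathbf x^T\boldsymbol\beta^g)^2\le B^2,
\qquad \mathbb E(y_i-\mathbf x^T\bar{\boldsymbol\beta})^2\le\frac14 .
$$

*Then $d\le C\log^2(2p)$, where $C$ depends only on $B$ and $\delta$.*

The median has no such limit, even out of sample and with $p\gg n$. Let $\phi_t$ be the probability that a sum of $t$ independent uniform variables on $[-1/2,1/2)$ lies in $[-1/2,1/2)$. For $t=2,\dots,6$ its values are $3/4$, $2/3$, $115/192$, $11/20$ and $5887/11520$, all greater than $1/2$.

**Theorem 3** (Median Aggregation). *Let $t\ge2$, $p=tN$ and $G=ku$, where $N$ and $k$ are integers with $1\le k\le N/2$. There are $p$ pairwise independent predictors and $d\ge(p/2t)^{t-1}$ pairwise independent responses, all uniform on $[-1/2,1/2)$, with the following properties.*

*(I) Each response is fitted exactly at level $1-\phi_t$. For every set of at most $t$ predictors, each response, with at most one exception, is independent of that set.*

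*(II) For each response, every linear predictor has mean squared error at least $1/12$, the error of predicting zero.*

*(III) Fix a response and draw $n$ independent observations. Let $\eta>0$ and $t<h\le(\phi_t-\eta)n$. With probability at least $1-ke^{-2n\eta^2}$, every global minimizer of (1) has the following property: the median of its $G$ predictions equals the response at a new observation with probability at least $1-C_tk^{-1/2}$. The constant $C_t$ depends only on $t$.*

Appendix C proves both statements. Part (III) needs only $n$ of order $\eta^{-2}\log k$, for fixed $t$. Part (II) applies to the RMSS average and to every single linear model.

Part (I) also shows what optimizing the subsets can gain over drawing them at random. For any distribution on subsets of size at most $t$ that ignores the response, there is a response for which a drawn subset is uninformative with probability at least $1-1/d$. Moreover, all bivariate marginals are the same for every response. Population pairwise correlations, whose estimates initialize the RMSS algorithm, therefore carry no information about the correct subsets.

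## 6 Summary and Future Works

For two-predictor models, the capacity of RMSS is subpolynomial below 25% trimming and linear from 25% up to any fixed level below 50%. Between 12.5% and 25% it equals $\exp((\log p)^{1/2+o(1)})$. Replacing the mean by the median can turn an ensemble with no predictive value into one that is exact with high probability.

These are extremal results. They do not say how often such designs occur, and Theorem 3 concerns global minimizers of (1). For $t\ge3$ we have a construction but no threshold theorem. For $\alpha<1/8$ our bounds do not match, and Theorem 2 suggests that there may be further thresholds as $\alpha$ decreases.

## Appendix A: The Upper Bounds

### Removing the Coefficients

**Lemma 1.** *Consider a finite list of triples $(y,\{j,l\},(a,b))$, each satisfying $\Pr(y(ax_j+bx_l)>0)\ge1-e$, where $e<1$. Let $0<\theta<1$. On an extension of the probability space there are almost surely distinct variables $z_1,\dots,z_p$ such that at least a fraction $\theta$ of the triples satisfy*

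$$
\Pr\left(\operatorname{sign}(z_j-z_l)=\varepsilon\operatorname{sign}(y)\right)\ge1-e-2\theta,
$$

*where $\varepsilon\in\{\pm1\}$ is nonrandom and may depend on the triple.*

**Proof.** Add independent Gaussian noise to the predictors, with variance so small that each of the finitely many probabilities falls by at most $\theta$. We may then assume that $\mathbf x$ has a density.

Fix a triple. Rotate the line $as+bs'=0$ about the origin until the swept double cone $K$ satisfies $\Pr((x_j,x_l)\in K)=\theta$. Let $\mathbf x^*$ be an independent copy of $\mathbf x$. With probability $\theta$ we have $(x_j^*,x_l^*)\in K$. In that case the zero lines of the two forms

$$
as+bs'\qquad\text{and}\qquad s/x_j^*-s'/x_l^*
$$

both lie in $K$. Outside $K$, their signs therefore agree up to a fixed factor $\pm1$.

By averaging, there is a value of $\mathbf x^*$ with nonzero coordinates for which this happens for at least a fraction $\theta$ of the list. Fix it and put $z_j=x_j/x_j^*$. $\square$

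### A Bound for Graphs

**Lemma 2.** *Let $P\ge16$ and $0<\zeta\le1/2$. Consider a simple graph on at most $P$ vertices, with average degree $\Delta>1$. Attach almost surely distinct random variables $z_j$ to the vertices, and $\pm1$ random variables $\sigma_{jl}=-\sigma_{lj}$ to the edges. Suppose that variables on distinct edges with a common vertex are orthogonal, and that every edge satisfies*

$$
\mathbb E[\sigma_{jl}\operatorname{sign}(z_j-z_l)]\ge\tfrac12+\zeta .
$$

*Then $\log\Delta\le C\sqrt{\log P}\,\log(\zeta^{-1}\log P)$ for an absolute constant $C$.*

**Proof.**

**Step 1: Choosing a subgraph.** Put $\gamma=\log\Delta/(2\log P)\in(0,1/2)$. Write $e(S)$ for the number of edges inside a vertex set $S$. Choose a nonempty $U$ maximizing $e(U)/|U|^{1+\gamma}$, and work from now on in the subgraph induced by $U$. Let $N=|U|$, $m=e(U)$ and $D=m/N$. Comparison with the whole graph gives

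$$
D\ge\tfrac12\Delta P^{-\gamma}=\tfrac12\sqrt\Delta .
$$

Comparison with $U\setminus\{j\}$ shows that the degree $D_j$ of each vertex satisfies

$$
D_j\ge m\left(1-(1-1/N)^{1+\gamma}\right)\ge D .
$$

Let $T$ be the transition operator of the simple random walk on $U$. Its stationary distribution satisfies $\pi_j=D_j/(2m)\ge1/(2N)$. Inner products and norms below are in $L^2(\pi)$, where $T$ is a self-adjoint contraction.

Let $J,L,J'$ be three consecutive positions of the stationary walk, independent of all the $z_j$ and $\sigma_{jl}$. By maximality of $U$, every $S\subseteq U$ satisfies

$$
\Pr(J\in S,\ L\in S)=\frac{e(S)}m\le\left(\frac{|S|}N\right)^{1+\gamma}\le3\pi(S)^{1+\gamma}. \tag{2}
$$

**Step 2: The walk spreads quickly.** Suppose $g\ge0$ has support of $\pi$-measure at most $1/\tau$. Integrating (2) over the level sets of $g^2$ gives

$$
\mathbb E\min(g(J),g(L))^2\le3\tau^{-\gamma}\|g\|^2 .
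$$

Also $\mathbb E\max(g(J),g(L))^2\le2\|g\|^2$. By Cauchy–Schwarz, $\langle g,Tg\rangle\le\sqrt6\,\tau^{-\gamma/2}\|g\|^2$.

Now let $f\ge0$ have mean one, and split it as $f=g+b$ with $g=(f-\tau)_+$ and $b=\min(f,\tau)$. By Markov's inequality the preceding bound applies to $g$. Hence

$$
\langle f,Tf\rangle=\langle g,Tg\rangle+\langle g,Tb\rangle+\langle b,Tf\rangle
\le\sqrt6\,\tau^{-\gamma/2}\|f\|^2+2\tau .
$$

Put $\rho=2/(2+\gamma)$ and take $\tau=\|f\|^{2\rho}$. This gives

$$
\langle f,Tf\rangle\le5\|f\|^{2\rho}. \tag{3}
$$

For a vertex $v$, let $f_s^v=T^s(\mathbf 1_v/\pi_v)$ and $a_s=\|f_s^v\|^2$. Each $f^v_s$ is nonnegative with mean one. The sequence $a_s$ is nonincreasing, and $a_0\le2P$. The function $f=(f_s^v+f_{s+1}^v)/2$ satisfies $\|f\|^2\le a_s$ and

$$
\langle f,Tf\rangle\ge\tfrac14\left(\langle f_s^v,f_{s+2}^v\rangle+\|f_{s+1}^v\|^2\right)=\tfrac12a_{s+1}.
$$

Thus (3) gives $a_{s+1}\le10a_s^\rho$, and so

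$$
\log a_s\le\rho^s\log(2P)+\frac{\log10}{1-\rho}.
$$

We have $\rho\le e^{-\gamma/3}$ and $1/(1-\rho)\le2.5/\gamma$. For $R=\lceil3\gamma^{-1}\log\log(2P)\rceil$ it follows that

$$
\|f_R^v\|^2\le e^{7/\gamma}\qquad\text{for every }v\in U. \tag{4}
$$

**Step 3: Using orthogonality.** Define the random operator

$$
(Af)(j)=\frac1{D_j}\sum_{l\sim j}\sigma_{jl}f(l).
$$

Since $|Af|\le T|f|$, we have $\|A\|\le1$. By reversibility, $(T^Rf)(l)=\langle f_R^l,f\rangle$. Orthogonality of the edge variables at each vertex, together with (4), bounds the Hilbert–Schmidt norm:

$$
\mathbb E\|AT^R\|_{\mathrm{HS}}^2
=\sum_j\pi_j\,\mathbb E\Big\|\frac1{D_j}\sum_{l\sim j}\sigma_{jl}f_R^l\Big\|^2
\le\frac{e^{7/\gamma}}D .
$$

For $0<\lambda<1$, let $\Pi$ project onto the eigenvectors of $T$ whose eigenvalues exceed $\lambda$ in absolute value. Then $\|AT(I-\Pi)\|\le\lambda$ and $\|AT\Pi\|\le\lambda^{-R}\|AT^R\|$. Therefore

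$$
\mathbb E\|AT\|\le\lambda+\lambda^{-R}e^{3.5/\gamma}D^{-1/2}. \tag{5}
$$

**Step 4: An inequality for orderings.** Put $\kappa(j,j')=\operatorname{sign}(z_j-z_{j'})$, with $\kappa(j,j)=0$. Fix an outcome of the $z_j$ and $\sigma_{jl}$, and fix a vertex $l$. For each neighbor $j$ of $l$, define

$$
\psi(j)=\kappa(j,l)-\frac1{D_l}\sum_{j'\sim l}\kappa(j,j')+\frac1{D_l}\sum_{j'\sim l}\kappa(l,j').
$$

Suppose that $r$ neighbors of $l$ lie below $l$ in the order given by $z$, and that $j$ is the $s$-th lowest neighbor. Then

$$
\psi(j)=\operatorname{sign}\left(s-r-\tfrac12\right)-\frac{2(s-r)-1}{D_l}
=1-\frac{2b-1}{D_l},
$$

where $b\in\{1,\dots,D_l\}$ is congruent to $s-r$ modulo $D_l$. As $j$ ranges over the neighbors, $b$ takes each value once. By convexity, the average of $|\psi(j)|$ is at most $\int_0^1|1-2x|\,dx=1/2$. Multiplying the definition of $\psi$ by $\sigma_{jl}$ and averaging gives

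$$
\frac1{D_l}\sum_{j\sim l}\sigma_{jl}\kappa(j,l)
\le\frac12+\frac1{D_l^2}\sum_{j,j'\sim l}\sigma_{jl}\kappa(j,j')
+\Big|\frac1{D_l}\sum_{j\sim l}\sigma_{jl}\Big| .
$$

The last term has expectation at most $D^{-1/2}$, by orthogonality. Given $L$, the vertices $J$ and $J'$ are independent uniform neighbors of $L$. Averaging over $l$ under $\pi$ and using the hypothesis, we obtain

$$
\zeta\le\mathbb E[\sigma_{JL}\kappa(J,J')]+D^{-1/2}. \tag{6}
$$

**Step 5: From orderings to cuts.** Fix an outcome again. List the vertices in increasing order of $z$, and bisect the list recursively. This takes at most $\lceil\log_2P\rceil\le2\log P$ levels. If a block is split into a lower part $S^-$ and an upper part $S^+$, associate with it the function

$$
\mathbf 1_{S^+}(j)\mathbf 1_{S^-}(j')-\mathbf 1_{S^-}(j)\mathbf 1_{S^+}(j').
$$

The sum of these functions over all split blocks is $\kappa(j,j')$. Averaged over the walk, the contribution of one block to $\sigma_{JL}\kappa(J,J')$ is

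$$
\langle\mathbf 1_{S^+},AT\mathbf 1_{S^-}\rangle-\langle\mathbf 1_{S^-},AT\mathbf 1_{S^+}\rangle
\le\|AT\|\left(\pi(S^+)+\pi(S^-)\right).
$$

Blocks at one level are disjoint, so each level contributes at most $\|AT\|$. Hence

$$
\mathbb E[\sigma_{JL}\kappa(J,J')]\le2\log P\cdot\mathbb E\|AT\|. \tag{7}
$$

**Step 6: Conclusion.** Combine (5), (6) and (7) with $\lambda=\zeta/(4\log P)$. This gives

$$
\frac\zeta2\le3\log P\cdot\lambda^{-R}e^{3.5/\gamma}D^{-1/2},
\qquad\text{that is,}\qquad
D^{1/2}\le\tfrac32\lambda^{-R-1}e^{3.5/\gamma}.
$$

Since $D\ge\sqrt\Delta/2$, taking logarithms yields

$$
\log\Delta\le C'\gamma^{-1}\log^2(\zeta^{-1}\log P)
$$

for an absolute constant $C'$. Substituting $\gamma^{-1}=2\log P/\log\Delta$ proves the lemma. $\square$

### Proof of Theorem 1

Give each predictor a twin that is identically zero, and add the twin to any model that uses only that predictor. There are now $2p$ predictors. Every nonempty model is a pair, and each predictor is still used at most $u$ times per ensemble.

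Let $e_0=1/4$ in part (I) and $e_0=1/2$ in part (II). By Markov's inequality, each ensemble has at least $\eta G$ members with $\Pr(y_i\,\mathbf x^T\boldsymbol\beta^g\le0)\le e_0-\eta/2$. These members are nonempty, and each meets at most $2(u-1)$ other members. We can therefore select at least $\eta k/2$ of them with disjoint pairs.

Apply Lemma 1 to the selected members of all $d$ ensembles, with $\theta=\eta/8$. At least $\eta^2dk/16$ members remain, and each satisfies

$$
\mathbb E[\varepsilon\operatorname{sign}(y_i)\operatorname{sign}(z_j-z_l)]\ge1-2e_0+\eta/2. \tag{8}
$$

The signs of the responses are orthonormal. By Bessel's inequality, a given pair $\{j,l\}$ occurs among the remaining members at most $(1-2e_0+\eta/2)^{-2}$ times.

In part (II), this multiplicity is at most $4/\eta^2$, and there are at most $2p^2$ pairs. Thus $\eta^2dk/16\le8p^2/\eta^2$, as claimed.

In part (I), the multiplicity is at most three. Keep one member for each pair that occurs, and put $\sigma_{jl}=\varepsilon\operatorname{sign}(y_i)$ and $\sigma_{lj}=-\sigma_{jl}$. This gives a simple graph on $2p$ vertices with average degree

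$$
\Delta\ge\frac{\eta^2dk}{48p}.
$$

Edges with a common vertex belong to different responses, so their variables are orthogonal. If $\Delta>1$, then by (8) Lemma 2 applies with $\zeta=\eta/2$ and $P=\max(2p,16)$. In either case part (I) follows, after absorbing the factor $48/\eta^2$ into the exponential. $\square$

## Appendix B: The Constructions

### Proof of Theorem 2

Index the rows by $(\xi,\omega)\in\mathbb Z_q\times\{0,1\}^r$. For $U\subseteq\{1,\dots,r\}$, write $\omega_U=\prod_{l\in U}\omega_l$. The responses, indexed by $v\subseteq\{1,\dots,r\}$, are the orthogonal $\pm1$ functions

$$
y_v=\prod_{l\in v}(1-2\omega_l)=\sum_{U\subseteq v}(-2)^{|U|}\omega_U .
$$

Let $V$ be the additive group of functions $\{0,1\}^r\to\mathbb Z_q$ of the form

$$
a(\omega)=\sum_{|U|\le w}c_U2^{|U|}\omega_U,\qquad c_U\in\mathbb Z .
$$

Multilinear representations modulo $q$ are unique, and the coefficient of $\omega_U$ has $2^{w+1-|U|}$ possible values. Hence $|V|=M$. The group contains the constants. It also contains each $y_v$ modulo $q$, because the terms with $|U|>w$ vanish modulo $q$.

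For $a\in V$, let $x_a$ be the representative of $\xi+a(\omega)$ in $\{0,\dots,q-1\}$. Include two copies of each $x_a$ in the design. For the response $y_v$, use the $M$ models

$$
x_{a+y_v}-x_a,\qquad a\in V,
$$

taking the first term from the first copy and the second term from the second copy. These models are disjoint.

The fitted value equals $y_v$ unless $x_a=q-1$ and $y_v=1$, or $x_a=0$ and $y_v=-1$. For each $a$ and $\omega$, exactly one value of $\xi$ is exceptional. So each model is exact on a fraction $1-1/q$ of the rows.

Now fix a row. Since $V$ contains the constants, $x_a$ is equidistributed on $\{0,\dots,q-1\}$ as $a$ ranges over $V$. A fraction $1-1/q>1/2$ of the models is therefore exact, and the median equals $y_v$. The mean is zero because $a\mapsto a+y_v$ permutes $V$. $\square$

### Proof of Corollary 1

The upper bounds follow from Theorem 1 with $k=\lceil p/4\rceil$, taking $\eta=1/2-\alpha$ in (I) and $\eta=1/4-\alpha$ in (II) and (III).

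For the lower bounds, take the least $w\ge1$ with $2^{-w-1}\le\alpha$, and the largest $r$ with $2M\le p$. Repeat the columns of Theorem 2 a total of $\lfloor p/(2M)\rfloor$ times, and fill the remaining columns with zeros. Each response then has more than $p/4$ disjoint exact models, so $c_\alpha(p)\ge2^r$.

For $w=1$ we have $2M=2^{r+3}$, which gives $2^r>p/16$. In general $\log_2M\le(w+1)(r+1)^w$, which gives $r\ge c(\log p)^{1/w}$ for large $p$. $\square$

## Appendix C: Mean and Median Aggregation

### Proof of Proposition 1

Fix $i$, and let $R_g$ be the $L^2$ norm of the projection of $y_i$ onto the span of the predictors in model $g$. By Cauchy–Schwarz,

$$
\frac12\le\mathbb E[y_i\,\mathbf x^T\bar{\boldsymbol\beta}]\le B\Big(\frac1G\sum_gR_g^2\Big)^{1/2}.
$$

Since $R_g\le1$, at least $G/(8B^2)$ models have $R_g^2\ge1/(8B^2)$.

The linear map $f\mapsto(\mathbb E[fy_1],\dots,\mathbb E[fy_d])$ is a contraction from $L^2$ to $\mathbb R^d$. The image of the span of model $g$ therefore contains a unit vector whose $i$-th coordinate is at least $R_g$. Complete one-predictor models with zero twins, as in Appendix A. The theorem of Briët et al. stated in Section 2.2 now applies to $2p$ vectors, with $a=1/(\sqrt8B)$ and density $\delta/(16B^2)$. It gives the claim. $\square$

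### Proof of Theorem 3

Let $\xi_1,\dots,\xi_t,\omega_1,\dots,\omega_{t-1}$ be independent and uniform on $\mathbb R/\mathbb Z$, and put $\omega_t=-\sum_{l<t}\omega_l$. Write $[a]$ for the representative of $a$ modulo one in $[-1/2,1/2)$. Define

$$
x_{l,s}=[\xi_l+s\omega_l],\qquad 1\le l\le t,\quad1\le s\le N,
$$

$$
y_v=\Big[\sum_{l=1}^t(\xi_l+v_l\omega_l)\Big],\qquad v\in\{0,\dots,N-k\}^{t-1}\times\{0\}.
$$

There are $d=(N-k+1)^{t-1}\ge(p/2t)^{t-1}$ responses.

Each variable is an integer linear form in the underlying uniform variables, reduced modulo one. A form outside the rational span of some other forms is uniform and independent of them, as is seen by computing Fourier coefficients. This gives the pairwise independence of the predictors and of the responses.

**Parts (I) and (II).** Call a set $S$ *matched to* $v$ if $S=\{(l,v_l+s):1\le l\le t\}$ for an integer $s$ with all indices in range. The sets matched to $v$ are disjoint, and there are at least $k$ of them. No set is matched to two responses.

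Suppose the form of $y_v$ lies in the rational span of at most $t$ predictor forms. Comparing coefficients of the $\xi_l$ shows that there is one predictor for each $l$, with coefficient one. Comparing coefficients of the $\omega_l$ then shows that the set is matched to $v$. Hence $y_v$ is independent of every unmatched set of size at most $t$.

For a matched set $S$, the predictors are independent and $y_v=[\sum_{j\in S}x_j]$. Their sum therefore equals $y_v$ with probability $\phi_t$. Using each of $k$ matched sets $u$ times proves (I). Each response has mean zero and is independent of each single predictor, which proves (II).

**Part (III): the fitted models.** By Hoeffding's inequality, with probability at least $1-ke^{-2n\eta^2}$, each of $k$ fixed matched sums is exact on at least $h$ observations. The minimum in (1) is then zero. Every member of every minimizer is consequently exact on at least $h\ge t+1$ observations.

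We claim that, almost surely, only matched sums can do this. Fix $t+1$ observations and a set $S$ of at most $t$ predictors, with design submatrix $\mathbf X_S$ and response vector $\mathbf y$.

- If $S$ is unmatched, $\mathbf y$ has a density given $\mathbf X_S$. So it almost surely lies outside the column span.
- If $S$ is matched, then $\mathbf y=\mathbf X_S\mathbf 1-\mathbf c$ for an integer vector $\mathbf c$. An exact fit requires $\mathbf X_S(\mathbf 1-\boldsymbol\beta)=\mathbf c$. The $(t+1)\times t$ matrix $\mathbf X_S$ has a density, so almost surely it has full column rank and its span contains no nonzero integer vector. Thus $\boldsymbol\beta=\mathbf 1$.

There are finitely many choices of observations and sets, so the claim follows.

**Part (III): the median.** Fix an ensemble of matched sums. Each matched set is used at most $u$ times. At a new observation with response $y$, let $W_S$ be the sum of the predictors of $S$ with $l<t$. The prediction from $S$ is $W_S+[y-W_S]$. It exceeds $y$ exactly when $W_S>y+1/2$, and it is below $y$ exactly when $W_S\le y-1/2$.

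For distinct matched sets $S$ and $S'$, the $2(t-1)$ forms entering $W_S$ and $W_{S'}$, together with the form of $y$, are linearly independent. Thus $y$, $W_S$ and $W_{S'}$ are mutually independent. Given $y$, the fraction of predictions above $y$ therefore has variance at most $u/(4G)=1/(4k)$.

The variable $W_S$ is symmetric, and its density is bounded below near zero. The conditional mean of that fraction is consequently at most $1/2-b_t(y+1/2)$, for a constant $b_t>0$. By Chebyshev's inequality, the probability that at least half of the predictions exceed $y$ is at most

$$
\int_0^1\min\left(1,\frac1{4kb_t^2s^2}\right)ds\le\frac1{b_t\sqrt k}.
$$

The same bound holds for predictions below $y$. Outside these two events the median equals $y$, so we may take $C_t=2/b_t$. $\square$
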